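# The Closed-loop Cost of Non-stationary Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameters of a discounted Markov decision process (MDP) vary in a compact set, value iteration approaches the fixed point set of the set-based Bellman operator of Li, Adjé, Garoche and Açıkmeşe. We ask whether this set also bounds the cost paid by a controller that runs the iteration online and applies its minimizing actions. It does not, and we determine the size of the discrepancy. Let $S$ be the number of states, let $T=1/(1-\gamma)$, and let $\delta$ bound the effect of a parameter change on one Bellman update. The fixed point set has diameter at most $\delta T$. If each move is undone by the next with probability at least $\theta\ge0$, then the worst-case distance from the closed-loop cost to the set is
$$\delta T\,\min\big\{T,\ \sqrt{T/\theta},\ S/\theta\big\},$$
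up to absolute constants and an additive term $\delta T$. The last of these bounds requires no mixing assumption. It follows from a speed limit for trajectories in the fixed point set that is linear in $S$ and independent of the horizon. We also obtain the sharp orders for the damped iteration and for independently drawn parameters.

## 1 Introduction

A planner in a changing environment often has time for only one Bellman update between two decisions. It observes the current costs and transition probabilities, updates its value vector, and applies the action that attains the minimum in the update.

Li, Adjé, Garoche and Açıkmeşe [1] showed that the resulting value vectors approach a compact *fixed point set*, and they related its extremal elements to optimistic and robust dynamic programming. Their path planning study [1, Sec. 8] reads these vectors as the performance of a dynamically changing policy. However, the $k$-th iterate is the optimal cost of an environment that replays the observed parameters *in reverse order*, while the vehicle moves forward in time.

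**Example 1 (Chasing a rotating wind).** A balloon moves on a ring of three cells, with discount factor $0.99$. Drifting downwind costs between $0$ and $1$ per step, and flying upwind costs $99$. Every vector in the fixed point set has entries in $[0,100]$. Yet under a wind of period three, the planner flies upwind at every step and pays $9900$ (Theorem 1).

The theorems of [1] concern the iterates, so this example does not contradict them. It raises a different question: how far from the fixed point set can the cost that is actually paid be?

**Contributions.** We answer this question with matching upper and lower bounds. In general the distance is at most $\gamma\delta T^2$, and three states suffice to approach this value. We then introduce a *return condition* with parameter $\theta$, which holds for noisy motion on undirected graphs. Under it, the sharp order is $\delta T\Lambda(\theta)$, where
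$$\Lambda(\theta):=\min\big\{T,\ \sqrt{T/\theta},\ S/\theta\big\},\qquad \Lambda(0):=T. \tag{1}$$
For fixed $S$ and $\theta>0$, the excess cost per step is therefore $O(\delta)$ at every horizon. Solving the current MDP exactly at every step can be worse by a factor of order $T$. Without the return condition, damping gives the sharp order $\delta T\min\{\sqrt T,S\}$. For independent, identically distributed parameters, the sharp order of the undamped iteration is $\delta T\min\{T,\sqrt{T\ln S}\}$.

**Related research.** The fixed point set was developed for uncertain costs in [2] and for uncertain costs and transitions in [1]. Non-stationary value iteration can be viewed as value iteration with persistent errors. For errors of size $\epsilon$, the *stationary* greedy policy asymptotically loses at most $2\gamma\epsilon T^2$ [3]. Scherrer and Lesner [4] showed that this is tight on an infinite chain, and that playing the generated policies in *reverse* order reduces the loss to $2\gamma\epsilon T$. Our controller plays them in forward order. Online MDP algorithms such as [5] instead compete with stationary policies under a uniform mixing assumption.

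The closest estimates on the increments of an averaged iteration are those of Cominetti, Soto and Vaisman [6] and, with errors, Bravo, Cominetti and Pavez-Signé [7]. Lee and Ryu [8] adapt the former to average-reward MDPs. These estimates hold in every normed space. In our setting they give increments of order $\delta\sqrt T$, and Lemma 4 is a version of them. Theorem 2 removes the dependence on the horizon in time average. We know of no earlier bound of this kind under persistent errors.

For $\gamma=1$ and deterministic moves with metric movement costs, our controller is the work function algorithm for metrical task systems [9]. The telescoping in Lemma 2 is a discounted, stochastic form of the extended cost argument used to analyze that algorithm; see [10].

**Notation.** We write $[N]=\{0,\dots,N-1\}$ and $\mathbb Z_N$ for the integers modulo $N$. The norm $\|\cdot\|$ is the infinity norm, and $d(W,\mathcal V)=\inf_{V\in\mathcal V}\|W-V\|$. Inequalities between vectors are coordinate-wise. The vector of ones is $\mathbf 1$.

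## 2 Discounted MDP with time-varying parameters

**MDP parameters.** The states are $[S]$, the actions are $[A]$, the discount factor is $\gamma\in(0,1)$, and $T=1/(1-\gamma)$. A parameter $m=(C,P)$ assigns a cost $C_{sa}$ and a transition vector $p_{sa}$ to each state-action pair. It ranges over a nonempty compact set $\mathcal M$. The Bellman operator is
$$f_s(V,m)=\min_{a\in[A]}\ C_{sa}+\gamma\,p_{sa}^\top V .$$

**Value iteration.** A *trajectory* with step size $\eta\in(0,1]$ is a sequence satisfying
$$V^{k+1}=(1-\eta)V^k+\eta f(V^k,m^k),\qquad m^k\in\mathcal M. \tag{2}$$
It is *two-sided* if it is indexed by $\mathbb Z$. Unless a step size is mentioned, $\eta=1$, which is the iteration of [1].

**Fixed point set.** The right side of (2) is an order-preserving contraction in $V^k$. By [1, Sec. 3], there is a unique nonempty compact set $\mathcal V^B_\eta$ such that
$$\mathcal V^B_\eta=\{(1-\eta)V+\eta f(V,m)\mid V\in\mathcal V^B_\eta,\ m\in\mathcal M\}.$$
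We write $\mathcal V^B=\mathcal V^B_1$. By [1, Sec. 4], the bound operators $\underline f_s(V)=\min_m f_s(V,m)$ and $\overline f_s(V)=\max_m f_s(V,m)$ are $\gamma$-contractions. Their fixed points $\underline X\le\overline X$ define the box
$$\mathcal X=\{V\mid \underline X\le V\le\overline X\}.$$

**Definition 1 (Spread).** The MDP has *spread at most* $\delta$ if
$$\|f(V,m)-f(V,m')\|\le\delta\qquad\forall\,V\in\mathcal X,\ m,m'\in\mathcal M .$$

Throughout, $\delta>0$ is such a bound. For example, it suffices that the transitions are fixed and each cost varies in an interval of length $\delta$.

**Lemma 1.** For every step size $\eta$, the following hold.

1. Each $f(\cdot,m)$ maps $\mathcal X$ into itself, and $\|\overline X-\underline X\|\le\delta T$.
2. A trajectory with $V^0\in\mathcal V^B_\eta$ extends to a bounded two-sided trajectory.
3. Every bounded two-sided trajectory lies in $\mathcal V^B_\eta$, and $\mathcal V^B_\eta\subseteq\mathcal X$.

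The proof is in App. A.

**Definition 2 (Closed-loop cost).** Fix parameters $m^k=(C^k,P^k)$ and a bounded sequence $V^k$, $k\ge0$. At time $k$ in state $s_k$, the controller applies an action
$$a_k\in\operatorname*{argmin}_{a}\ C^k_{s_ka}+\gamma\,(p^k_{s_ka})^\top V^k,$$
and $s_{k+1}$ is drawn from $p^k_{s_ka_k}$. The *closed-loop cost* $J\in\mathbb R^S$ is
$$J_s=\mathbb E\Big\{\sum_{k\ge0}\gamma^kC^k_{s_ka_k}\ \Big|\ s_0=s\Big\}.$$

Unless stated otherwise, $V^k$ is the trajectory (2). None of our bounds depends on how ties are broken.

## 3 Closed-loop cost and the fixed point set

We first express the cost through the iterates.

**Lemma 2 (Cost identity).** For every bounded sequence $V^k$,
$$J_s=f_s(V^0,m^0)+\mathbb E\Big\{\sum_{k\ge1}\gamma^k\big(f(V^k,m^k)-V^{k-1}\big)_{s_k}\ \Big|\ s_0=s\Big\}. \tag{3}$$
In particular, a trajectory with $\eta=1$ and $V^0\in\mathcal V^B$ satisfies
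$$d(J,\mathcal V^B)\le\|J-V^1\|\le\sum_{k\ge1}\gamma^k\|V^{k+1}-V^{k-1}\|. \tag{4}$$

**Proof.** By the choice of $a_k$,
$$C^k_{s_ka_k}=f_{s_k}(V^k,m^k)-\gamma\,\mathbb E\{V^k_{s_{k+1}}\mid s_k,a_k\}.$$
Multiply by $\gamma^k$, take expectations and sum. Shifting the index in the second sum gives (3). For (4), use $f(V^k,m^k)=V^{k+1}$ and $V^1\in\mathcal V^B$. ∎

The lag of two in (4) comes from the reversal of time. Each decision assumes that the clock will move one step back, and it moves one step forward.

**Theorem 1 (General bound).** If $V^0\in\mathcal V^B$, then $d(J,\mathcal V^B)\le\gamma\delta T^2$. For every $\gamma$, this bound is optimal among MDPs with three states, two actions, fixed deterministic transitions and interval costs.

**Proof.** By Lemma 1, each norm in the sum (4) is at most $\delta T$. Since $\sum_{k\ge1}\gamma^k=\gamma T$, the bound follows.

For optimality, take the states $\mathbb Z_3$ and fix $w\in(\delta,\delta T)$. The downwind action moves from $s$ to $s+1$ at a cost in $[0,\delta]$. The upwind action moves from $s$ to $s-1$ at cost $w$. Then $\underline X=0$ and $\overline X=\delta T\mathbf 1$.

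Let the downwind cost at state $s$ and time $k$ be $c_{s+k+1}$, where $(c_0,c_1,c_2)=(0,\delta,\delta)$ and indices are taken modulo $3$. The sequence $V^k_s=u_{s+k}$ is a trajectory exactly when
$$u_j=\min\{c_j+\gamma u_j,\ w+\gamma u_{j-2}\},\qquad j\in\mathbb Z_3,$$
where $j=s+k+1$. These equations are solved by
$$u_0=0,\qquad u_2=w,\qquad u_1=\min\{\delta T,(1+\gamma)w\}.$$
By Lemma 1, this trajectory lies in $\mathcal V^B$.

At $j=2$ the upwind action is the unique minimizer, because $w<\delta+\gamma w$. An upwind move leaves $s+k$ unchanged. Starting from state $1$, the controller therefore flies upwind forever, and $J_1=wT$. Hence $d(J,\mathcal V^B)\ge(w-\delta)T$, which tends to $\gamma\delta T^2$ as $w\to\delta T$. ∎

**Remark 1 (Other initial vectors).** An arbitrary trajectory stays within $\gamma^kd(V^0,\mathcal V^B)$ of a trajectory in $\mathcal V^B$ with the same parameters. By (3), every bound on $d(J,\mathcal V^B)$ derived from (4) extends to arbitrary $V^0$ after adding $\frac{2\gamma}{1-\gamma^2}d(V^0,\mathcal V^B)$.

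**Remark 2.** A controller that knows $\mathcal M$ can use the constant sequence $V^k=\overline X$, and (3) then gives $J\le\overline X$. The iteration (2) requires no knowledge of $\mathcal M$.

## 4 Speed of trajectories in the fixed point set

In the proof of Theorem 1, the iterates cross nearly the whole box in two steps. We now show that a chance of reversing each move limits their speed.

### 4.1 Return condition

**Assumption 1 (Return condition).** For all $(C,P),(C',P')\in\mathcal M$, $s\in[S]$ and $a\in[A]$,
$$\sum_{s'\in[S]}p_{sa,s'}\,\min_{a'\in[A]}p'_{s'a',s}\ \ge\ \theta .$$

Every MDP satisfies this condition with $\theta=0$.

**Example 2 (Noisy motion).** Suppose that a vehicle moves along the edges of an undirected graph, and reaches each neighbor with probability at least $\theta$ under every action and parameter. Then Assumption 1 holds. It also holds if the vehicle always keeps its position with probability at least $\sqrt\theta$. The latter case allows absorbing states and arbitrarily slow mixing.

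**Definition 3 (Inertial sequence).** Let $0<\beta\le\alpha<1$ and $\epsilon>0$. A bounded sequence $(W^k)_{k\in\mathbb Z}$ in $\mathbb R^S$ is $(\alpha,\beta,\epsilon)$-*inertial* if, for all $j,k\in\mathbb Z$,
$$\big\|W^{k+1}-W^{j+1}-\beta(W^k-W^j)\big\|\le(\alpha-\beta)\|W^k-W^j\|+\epsilon . \tag{5}$$

Inequality (5) implies $\|W^{k+1}-W^{j+1}\|\le\alpha\|W^k-W^j\|+\epsilon$. Taking suprema shows that the diameter of the sequence is at most
$$D:=\epsilon/(1-\alpha).$$

**Lemma 3.** Let Assumption 1 hold with $\theta>0$, and let $V^k$ be a bounded two-sided trajectory. Then $(V^{2k})_{k}$ and $(V^{2k+1})_{k}$ are $(\gamma^2,\gamma^2\theta,(1+\gamma)\delta)$-inertial.

**Proof.** Fix $m,m'\in\mathcal M$ and let $h(V)=f(f(V,m'),m)$. Given $U$ and $V$, bound $h(U)$ from above by using, in both updates, the actions that are optimal for $h(V)$. This gives
$$h(U)-h(V)\le\gamma^2R\,(U-V),$$
where $R$ is a row-stochastic two-step transition matrix. By Assumption 1, $R-\theta I$ is nonnegative with row sums $1-\theta$. Hence
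$$h(U)-h(V)-\gamma^2\theta(U-V)\le\gamma^2(1-\theta)\|U-V\|\,\mathbf 1 .$$
Exchanging $U$ and $V$ gives the same bound in norm. For $V\in\mathcal X$, replacing $(m,m')$ by another pair changes $h(V)$ by at most $\gamma\delta+\delta$. The triangle inequality now gives (5). ∎

### 4.2 Speed limits

The first estimate does not use the dimension. Up to a constant factor it follows from [7, Thm. 1.1], and App. B gives a direct proof.

**Lemma 4.** An $(\alpha,\beta,\epsilon)$-inertial sequence satisfies $\|W^{k+1}-W^k\|\le\epsilon/\sqrt{\beta(1-\alpha)}$ for all $k$.

The next theorem is the main technical result. It shows that the long-run root mean square speed is at most $4S\epsilon/\beta$, however weak the contraction is.

**Theorem 2 (Horizon-free speed limit).** An $(\alpha,\beta,\epsilon)$-inertial sequence in $\mathbb R^S$ satisfies, for all $K\ge1$,
$$\sum_{k=0}^{K-1}\|W^{k+1}-W^k\|^2\le\Big(\frac{4S\epsilon}{\beta}\Big)^2\Big(K+\frac1{1-\alpha}\Big). \tag{6}$$
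Consequently, for all $r\in(0,1)$,
$$\sum_{k\ge0}r^k\|W^{k+1}-W^k\|\le\frac{4S\epsilon}{\beta(1-r)}\sqrt{1+\frac{1-r}{1-\alpha}} . \tag{7}$$

The proof measures how far the sequence has outrun each reference speed $\lambda$. This lead has the form of the workload of a queue [11]. It decreases unless $\lambda$ is close to the current velocity of some signed coordinate, and there are only $2S$ such velocities.

**Proof.** Let $L=4S/\beta$.

*Step 1: a potential.* For $\lambda>0$, define
$$Q_k(\lambda)=\max_{j\le k}\big\{\|W^k-W^j\|-\lambda(k-j)\big\},$$
$$\rho_k=\sup_{j<k}\frac{\|W^k-W^j\|}{k-j},\qquad \Phi_k=\int_0^\infty Q_k(\lambda)\,d\lambda .$$
The maximum is attained because the sequence is bounded. The function $Q_k$ is convex and nonnegative, and it is positive exactly on $(0,\rho_k)$. On that interval,
$$\|W^k-W^j\|-\lambda(k-j)\le\|W^k-W^j\|\,(1-\lambda/\rho_k)\le D(1-\lambda/\rho_k).$$
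Since $\rho_k\le D$, integration gives
$$0\le\Phi_k\le D\rho_k/2\le D^2/2. \tag{8}$$

*Step 2: one reference speed.* Fix $k$ and $\lambda\in(0,\rho_{k+1})$, and omit the argument $\lambda$. Let $\mathcal E$ be the set of the $2S$ signed coordinate vectors. For $e\in\mathcal E$, write $v_e=e^\top(W^{k+1}-W^k)$. Since $Q_{k+1}>0$, there are $e\in\mathcal E$ and $j$ with $j+1\le k$ such that
$$Q_{k+1}=e^\top(W^{k+1}-W^{j+1})-\lambda(k-j).$$
Put $x=v_e-\lambda$. The index $j+1$ is admissible in $Q_k$, so
$$Q_{k+1}-Q_k\le x. \tag{9}$$
The index $j$ is admissible in both $Q_{k+1}$ and $Q_k$, so
$$e^\top(W^k-W^j)-\lambda(k-j)\le Q_{k+1}-x,\qquad \|W^k-W^j\|-\lambda(k-j)\le Q_k .$$
From (5) and $\alpha<1$,
$$e^\top(W^{k+1}-W^{j+1})\le\beta\,e^\top(W^k-W^j)+(1-\beta)\|W^k-W^j\|+\epsilon .$$
Subtracting $\lambda(k-j)$ gives $Q_{k+1}\le\beta(Q_{k+1}-x)+(1-\beta)Q_k+\epsilon$, or equivalently
$$Q_{k+1}-Q_k\le\epsilon-\frac{\beta}{1-\beta}(x-\epsilon). \tag{10}$$
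Let $\psi(y)=\max\{-y,\ \beta y/(1-\beta)\}\ge0$. Together, (9) and (10) give
$$Q_{k+1}(\lambda)-Q_k(\lambda)\le\epsilon-\Psi(\lambda),\qquad \Psi(\lambda):=\min_{e\in\mathcal E}\psi(v_e-\lambda-\epsilon). \tag{11}$$

*Step 3: all reference speeds.* For $t\ge0$, the set $\{\psi\le t\}$ is an interval of length $t/\beta$. Thus $\{\Psi\le t\}$ has measure at most $2St/\beta=Lt/2$. With $\rho=\rho_{k+1}$,
$$\int_0^\rho\Psi(\lambda)\,d\lambda\ge\int_0^{2\rho/L}\Big(\rho-\frac{Lt}2\Big)dt=\frac{\rho^2}{L}.$$
For $\lambda\ge\rho$ we have $Q_{k+1}(\lambda)=0\le Q_k(\lambda)$. Integrating (11) over $(0,\rho)$ therefore yields
$$\Phi_{k+1}\le\Phi_k+\epsilon\rho_{k+1}-\rho_{k+1}^2/L. \tag{12}$$

*Step 4: the size of the potential.* We claim that $\Phi_0\le DL\epsilon/2$. Otherwise $\Phi_0=D(L\epsilon+\tau)/2$ for some $\tau>0$. Whenever $\Phi_k\ge\Phi_0$, inequality (8) gives $\rho_k\ge L\epsilon+\tau$, and then (12) gives $\Phi_{k-1}\ge\Phi_k+\tau^2/L$. By induction $\Phi_{-n}\to\infty$, which contradicts (8).

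*Step 5: summation.* We have $\epsilon\rho-\rho^2/L\le L\epsilon^2/2-\rho^2/(2L)$. Summing (12) gives
$$\sum_{k=1}^K\rho_k^2\le2L\Phi_0+KL^2\epsilon^2\le L^2(\epsilon D+K\epsilon^2).$$
Since $x_k:=\|W^{k+1}-W^k\|\le\rho_{k+1}$, this proves (6). Finally,
$$\sum_{k\ge0}r^kx_k^2=(1-r)\sum_{K\ge1}r^{K-1}\sum_{k=0}^{K-1}x_k^2\le L^2\epsilon^2\Big(\frac1{1-r}+\frac1{1-\alpha}\Big),$$
and the Cauchy–Schwarz inequality gives (7). ∎

## 5 Guarantees for the closed-loop cost

We now combine the speed limits with the cost identity.

**Theorem 3 (Cost under the return condition).** If Assumption 1 holds with $\theta>0$ and $V^0\in\mathcal V^B$, then for every parameter sequence in $\mathcal M$,
$$d(J,\mathcal V^B)\le\delta T\,\min\Big\{\gamma T,\ \sqrt{2T/\theta},\ 12S/\theta\Big\}.$$

**Proof.** The first bound is Theorem 1. For the others, extend the trajectory by Lemma 1 and apply Lemma 3. Lemma 4 gives
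$$\|V^{k+1}-V^{k-1}\|\le\frac{(1+\gamma)\delta}{\gamma\sqrt{\theta(1-\gamma^2)}}\le\frac\delta\gamma\sqrt{2T/\theta},$$
and (4) yields the second bound.

For the third, split the sum in (4) according to the parity of $k$. Applying (7) with $r=\gamma^2$ to each part gives
$$\sum_{k\ge1}\gamma^k\|V^{k+1}-V^{k-1}\|\le(\gamma+\gamma^2)\,\frac{4\sqrt2\,S\delta T}{\gamma^2\theta}.$$
If $\gamma\ge0.9$, then $4\sqrt2(1+1/\gamma)<12$. If $\gamma<0.9$, then $\gamma T<9$, and the third bound follows from the first. ∎

Damping supplies inertia even when the dynamics have none.

**Corollary 1 (Damped iteration).** For every MDP, the iteration with $\eta=1/2$ and $V^0\in\mathcal V^B_{1/2}$ satisfies
$$d(J,\mathcal X)\le\delta T\,\min\{3\sqrt T,\ 21S\}.$$

**Proof.** Extend the trajectory by Lemma 1. Since $V^{k+1}-\frac12V^k=\frac12f(V^k,m^k)$, it is $(\frac{1+\gamma}2,\frac12,\frac\delta2)$-inertial. In (3) we have $f(V^0,m^0)\in\mathcal X$ and
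$$f(V^k,m^k)-V^{k-1}=2(V^{k+1}-V^k)+(V^k-V^{k-1}).$$
Hence $d(J,\mathcal X)\le3\sum_{k\ge0}\gamma^k\|V^{k+1}-V^k\|$. This sum is at most $\delta T^{3/2}$ by Lemma 4, and at most $4\sqrt3\,S\delta T$ by (7) with $r=\gamma$. ∎

The guarantee of Theorem 3 can fail if the controller does more computation per step.

**Example 3 (Solving each MDP exactly).** Take two states and two actions. One action keeps the state, and costs $0$ in one state and $\delta$ in the other. The free state alternates at every step. The other action costs $\delta T/2$ and moves to a uniformly random state. Assumption 1 holds with $\theta=1/4$, and $\overline X\le\delta T\mathbf 1$. For $V^0\in\mathcal V^B$, Theorem 3 gives $J\le97\,\delta T\mathbf 1$.

Now let the controller follow, at time $k$, the optimal policy of the stationary MDP with parameter $m^k$. In that MDP the costly state has value $\delta T/(2-\gamma)<\delta T$. The policy therefore stays in the free state and pays to move in the costly one. Since the free state alternates, the controller pays in at least one of any two consecutive steps. Its cost is at least $\frac{\delta T}{2}\cdot\frac{\gamma}{1-\gamma^2}\ge\gamma\delta T^2/4$.

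## 6 Path planning in rotating wind fields

We show that all three regimes of Theorem 3 occur. The same construction applies to every step size.

**Theorem 4 (Matching lower bound).** Let $S\ge12$, $\gamma\in(0,1)$, $\delta>0$, $\theta\in[0,1/4]$ and $\eta\in(0,1]$. Put $\sigma=\theta+(1-\eta)/4$. There is an MDP with $S$ states, two actions, fixed transitions satisfying Assumption 1, and costs in intervals of length at most $\delta$, for which some trajectory in $\mathcal V^B_\eta$ satisfies
$$d(J,\mathcal V^B_\eta)\ge d(J,\mathcal X)\ge\Big(\frac{\gamma\,\Lambda(\sigma)}{4000}-1\Big)\delta T .$$

For $\eta=1$ this matches Theorem 3. Since $\Lambda(\sigma)\ge\min\{\sqrt T,S\}$, it also shows that no constant step size improves the order in Corollary 1.

**Proof.** Define
$$n=\min\big\{S,\ 12(\lfloor\sqrt{\sigma T}\rfloor+1)\big\},\qquad q=\frac{\delta}{288\sigma/n+2n/T},$$
and let $\mu=1-2\theta\ge1/2$ and $w=2\gamma\mu q$. With $\Lambda=\Lambda(\sigma)$ from (1),
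$$\frac{2n}T\le24\sqrt{\frac\sigma T}+\frac{24}T\le\frac{48}\Lambda,\qquad \frac{288\sigma}n\le\max\Big\{\frac{288\sigma}S,\ 24\sqrt{\frac\sigma T}\Big\}\le\frac{288}\Lambda .$$
Therefore
$$w\ge\gamma q\ge\gamma\delta\Lambda/336. \tag{13}$$

**States and actions.** We use the ring $\mathbb Z_n$. The other $S-n$ states are absorbing, have zero cost and value, and play no further role. Let $\xi$ equal $1$ with probability $1-\theta$ and $-1$ otherwise, so that $\mathbb E\xi=\mu$ and $\operatorname{Var}\xi\le4\theta$.

The downwind action moves from $s$ to $s+\xi$ at a cost in $[0,\delta]$. The upwind action moves from $s$ to $s-\xi$ at a cost in $[w,w+\delta]$. Assumption 1 holds by Example 2, and $\overline X_s=\delta T$ on the ring.

**Value vectors.** Let $\varphi$ be the $n$-periodic function with $\varphi(0)=0$ and
$$\varphi'(x)=q-\frac{36q}{n}\max\{0,\ |x|-n/3\},\qquad |x|\le n/2 .$$
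This derivative has mean zero, so $\varphi$ is well defined. Moreover $\varphi'\le q$, $|\varphi|\le qn/2$, and $\varphi'$ is $(36q/n)$-Lipschitz. By Taylor's formula, every bounded random variable $Z$ satisfies
$$|\mathbb E\varphi(Z)-\varphi(\mathbb EZ)|\le(18q/n)\operatorname{Var}Z. \tag{14}$$
Define the *phase* $x(s,k)=s+\eta\mu k-n/12$ modulo $n$, and set
$$V^k_s=\delta T/2+\varphi(x(s,k)),\qquad k\in\mathbb Z .$$
This sequence satisfies (2) if $f_s(V^k,m^k)=\delta T/2+\tilde\varphi(x(s,k))$, where
$$\tilde\varphi(x)=\varphi(x)+\eta^{-1}\big(\varphi(x+\eta\mu)-\varphi(x)\big).$$

**Costs.** At phase $x$, the downwind and upwind actions attain this required value when their costs are, respectively,
$$c_\pm(x)=\delta/2+\tilde\varphi(x)-\gamma\,\mathbb E\varphi(x\pm\xi).$$
Apply (14) to the variable that equals $x+\mu$ with probability $\eta$ and $x$ otherwise. Dividing by $\eta$ gives $|\tilde\varphi(x)-\varphi(x+\mu)|\le18q(1-\eta)/n$. Applying (14) also to $x+\xi$, we obtain
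$$\Big|c_+(x)-\frac\delta2\Big|\le\frac{18q}n(1-\eta+4\theta)+\frac{qn}{2T}=\frac\delta4 .$$
In addition,
$$c_-(x)-c_+(x)=\gamma\mu\big(\varphi(x+1)-\varphi(x-1)\big)\le w,$$
with equality on the arc $\mathcal Z=[-n/3+1,\ n/3-1]$.

Choose the downwind and upwind costs to be $(\delta,\ c_-(x))$ when $x\in\mathcal Z$, and $(c_+(x),\ w+\delta)$ otherwise. These costs lie in the prescribed intervals. The unique minimizer is upwind on $\mathcal Z$ and downwind elsewhere, and it attains the required value. Thus $V^k$ is a bounded two-sided trajectory, and it lies in $\mathcal V^B_\eta$ by Lemma 1.

**Time spent flying upwind.** Start from $s_0=0$. Let $x_k=x(s_k,k)$ and
$$N=\sum_{k\ge0}\gamma^k\,\mathbb P(x_k\in\mathcal Z).$$
The phase increment is $\eta\mu-\xi$ on $\mathcal Z$ and $\eta\mu+\xi$ elsewhere. Its absolute value is at most $2$.

Let $\chi$ be a continuous $n$-periodic function with slope $-5$ on $[-n/12,n/12]$ and slope $1$ on the rest of the period. Since $n\ge12$, every phase outside $\mathcal Z$ is at distance more than $2$ from $[-n/12,n/12]$. Outside $\mathcal Z$, the conditional expected increment of $\chi(x_k)$ is therefore $(1+\eta)\mu\ge1/2$. On $\mathcal Z$ it is at least
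$$-5\,\mathbb E|\eta\mu-\xi|=-5(1-\eta\mu^2)\ge-5 .$$
The initial phase $x_0=-n/12$ maximizes $\chi$. Hence
$$\frac{T-N}2-5N\le\mathbb E\sum_{k\ge0}\gamma^k\big(\chi(x_{k+1})-\chi(x_k)\big)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E\chi(x_{k+1})-\chi(x_0)\le0 .$$
It follows that $N\ge T/11$. All costs are nonnegative, so (13) gives $J_0\ge wN\ge\gamma\delta T\Lambda/3696$. Subtracting $\overline X_0=\delta T$ completes the proof. ∎

**Remark 3.** The parameter sets in Theorems 1 and 4 are convex and $(s,a)$-rectangular. They therefore satisfy the containment condition of [1, Sec. 6]. That condition identifies the extremal elements of the fixed point set, but it does not improve the worst-case closed-loop cost.

## 7 Randomly switching wind fields

The lower bounds above use a wind that resonates with the iteration. In the experiments of [1, Sec. 8], the parameters are instead drawn at random.

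Let $(m^k)_{k\in\mathbb Z}$ be independent and identically distributed in $\mathcal M$, and break ties by a measurable rule. We study the *steady state* $V^k$, obtained by starting (2) from a point of $\mathcal X$ at time $-n$ and letting $n\to\infty$. By contraction, this limit exists uniformly in the parameters and is a bounded two-sided trajectory. The cost $J$ is computed conditionally on the parameters, so it is a random vector.

**Theorem 5 (Independent parameters).** In steady state,
$$\mathbb E\,d(J,\mathcal V^B)\le\delta T\,\min\big\{T,\ \sqrt{2T\ln(2S)}\big\}.$$
Conversely, there is an absolute constant $c>0$ with the following property. For all $S\ge6$, $\gamma$ and $\delta$, some MDP with $S$ states, two actions and spread at most $\delta$, and some distribution of its parameters, satisfy
$$\mathbb E\,d(J,\mathcal V^B)\ge\big(c\,\min\{T,\sqrt{T\ln S}\}-1\big)\delta T .$$

**Proof.** *Upper bound.* We use two standard inequalities [12, Secs. 2.5 and 6.1].

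- If changing the $j$-th independent argument of $Z$ changes it by at most $d_j$, then $\ln\mathbb Ee^{t(Z-\mathbb EZ)}\le t^2\nu/2$ for all $t$, where $\nu=\frac14\sum_jd_j^2$.
- The expected maximum of $N$ centered variables satisfying this bound is at most $\sqrt{2\nu\ln N}$.

Changing $m^{k-1-j}$ changes $V^k$ by at most $\gamma^j\delta$. Apply the inequalities to the $2S$ signed coordinates of finite compositions, with $\nu\le\delta^2T/4$, and pass to the limit. This gives
$$\mathbb E\|V^k-\mathbb EV^k\|\le\delta\sqrt{T\ln(2S)/2}.$$
Since $\mathbb EV^k$ does not depend on $k$, we have $\mathbb E\|V^{k+1}-V^{k-1}\|\le\delta\sqrt{2T\ln(2S)}$. Now use (4) and Theorem 1.

*Lower bound.* By taking $c\le10^{-4}$, we may assume $T\ge10^4$.

**States and actions.** Consider three ring states $s\in\mathbb Z_3$ and three docks $\hat s$. From ring state $s$, both actions lead to $s+1$. The cost at time $k$ is $\delta(1+\zeta_k)/2$ at ring state $0$, and zero at the other two. Here the $\zeta_k$ are independent uniform signs. At dock $\hat s$, the controller either enters ring state $s$ for free, or moves to dock $\widehat{s-1}$ at a cost $w>0$ chosen below.

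Take $n=\lfloor S/6\rfloor$ disjoint copies with independent signs, and make the remaining states absorbing and free. Then $\overline X\le\delta T\mathbf 1$.

**Repeated changes of dock.** In one copy, let $Y_k=V^k_{-k}-V^k_{-k-2}$. Since costs are nonnegative,
$$V^k_{\widehat{-k-1}}\le\gamma V^{k-1}_{-k-1}\le V^k_{-k-2}.$$
A controller at dock $\widehat{-k}$ at time $k$ therefore pays $w$ and moves to $\widehat{-k-1}$ whenever $\gamma Y_k>w$.

Let $b_k=-1,0,1$ for $k\equiv0,1,2\pmod 3$, respectively. The updates on the ring give $Y_{k+1}=\gamma Y_k+b_k\delta(1+\zeta_k)/2$. The nonzero $b_k$ alternate in sign, so $|\sum_{j<k}\gamma^{k-1-j}b_j|\le1$. Hence
$$Y_k\ge\frac\delta2(R_k-1),\qquad R_k:=\sum_{j<k}\gamma^{k-1-j}b_j\zeta_j. \tag{15}$$

**A large initial gap.** Define
$$B=\min\{\lfloor T/6\rfloor,\ 1+\lfloor\log_{11}n\rfloor\},\qquad g=\Big\lfloor\frac T{6B}\Big\rfloor\ge\frac T{12B},\qquad r=\frac{\sqrt{BT}}{10}\ge10 .$$
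Split the $3gB\le T/2$ most recent terms of $R_0$ into $B$ consecutive blocks of length $3g$. Their discount weights are at least $1/2$, so each block has variance $v\ge g/2$.

Each block is symmetric and has fourth moment at most $3v^2$. By the Paley–Zygmund inequality, it is at least $\sqrt v/2$ with probability at least $3/32>1/11$. The remaining terms have a nonnegative sum with probability at least $1/2$. Since $B\sqrt{g/8}\ge r$, independence gives
$$\mathbb P(R_0\ge r)\ge\tfrac12\,11^{-B}\ge\frac1{22n}.$$
Thus some copy has $R_0\ge r$ with probability at least $1-e^{-1/22}\ge1/23$. Select the first such copy. This choice is independent of the signs at times $k\ge0$.

**Persistence of the gap.** Let $K=\lfloor T/1600\rfloor$. The martingale
$$\gamma^{-k}R_k-R_0=\sum_{j=0}^{k-1}\gamma^{-1-j}b_j\zeta_j$$
has variance at most $2K$ at time $K$. By Kolmogorov's inequality, it stays above $-r/2$ up to time $K$ with probability at least $1-8K/r^2\ge1/2$.

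On this event, $R_k\ge r/4$ for $0\le k\le K$, and (15) gives $\gamma Y_k>\delta r/32$. Choose $w=\delta r/32$. Starting from dock $\hat0$ of the selected copy, the controller then pays at least
$$w\sum_{k=0}^K\gamma^k\ge\frac{w(K+1)}2\ge\frac{wT}{3200}.$$
This occurs with probability at least $1/46$. Finally, $B$ is at least an absolute constant times $\min\{T,\ln S\}$, and $d(J,\mathcal V^B)\ge\max_sJ_s-\delta T$. The lower bound follows. ∎

## 8 Conclusion

The fixed point set confines the iterates of non-stationary value iteration. The cost of acting on those iterates also depends on how fast they move within the set. We determined the worst-case order of the discrepancy under a return condition, under damping, and under independent switching. For fixed $S$, either damping or a fixed positive return probability keeps the excess cost per step of order $\delta$ at every horizon.

Apart from Theorem 1, the constants are not optimized. We have not determined whether the speed limit of Theorem 2 holds at each individual step, or the sharp order when independent switching and the return condition are combined.

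## References

[1] S. H. Q. Li, A. Adjé, P.-L. Garoche, B. Açıkmeşe. Set-based value operators for non-stationary and uncertain Markov decision processes. arXiv:2207.07271.

[2] S. H. Q. Li, A. Adjé, P.-L. Garoche, B. Açıkmeşe. Bounding fixed points of set-based Bellman operator and Nash equilibria of stochastic games. *Automatica* 130, 2021.

[3] D. P. Bertsekas, J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[4] B. Scherrer, B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012. arXiv:1211.6898.

[5] E. Even-Dar, S. M. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research* 34, 2009.

[6] R. Cominetti, J. A. Soto, J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics* 199, 2014.

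[7] M. Bravo, R. Cominetti, M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Mathematical Programming* 175, 2019. arXiv:1705.09340.

[8] J. Lee, E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward MDPs. arXiv:2504.09913.

[9] A. Borodin, N. Linial, M. E. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM* 39, 1992.

[10] E. Koutsoupias, C. H. Papadimitriou. On the $k$-server conjecture. *Journal of the ACM* 42, 1995.

[11] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58, 1962.

[12] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Lemma 1

For $V\in\mathcal X$, order preservation gives
$$\underline X=\underline f(\underline X)\le f(V,m)\le\overline f(\overline X)=\overline X .$$
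Moreover,
$$\|\overline X-\underline X\|\le\|\overline f(\overline X)-\underline f(\overline X)\|+\|\underline f(\overline X)-\underline f(\underline X)\|\le\delta+\gamma\|\overline X-\underline X\|.$$
This proves the first statement.

By the fixed point equation, $\mathcal V^B_\eta$ is invariant under (2), and each of its points has a predecessor in it. Choosing predecessors repeatedly proves the second statement.

For the third, let $\mathcal K$ be a nonempty compact set that is invariant under (2). Every trajectory satisfies
$$d(V^{k+1},\mathcal K)\le(1-\eta+\eta\gamma)\,d(V^k,\mathcal K).$$
Iterating from the remote past shows that a bounded two-sided trajectory lies in $\mathcal K$. This applies to $\mathcal K=\mathcal V^B_\eta$ and, by convexity, to $\mathcal K=\mathcal X$. Together with the second statement, it gives $\mathcal V^B_\eta\subseteq\mathcal X$. ∎

## B Proof of Lemma 4

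We use a two-sided form of the recursive estimate in [6, 7]. Decreasing $\beta$ preserves (5), so by continuity we may assume $\beta<\alpha$.

Put $Y^k=W^{k+1}-\beta W^k$. Boundedness gives $W^{k+1}=\sum_{i\ge0}\beta^iY^{k-i}$. Hence, for $u\ge1$,
$$W^{k+1}-W^{k+1-u}=(1-\beta)\sum_{i=0}^{u-1}\sum_{l\ge0}\beta^{i+l}\big(Y^{k-i}-Y^{k-u-l}\big).$$
By (5), the function $\phi(u)=\sup_k\|W^k-W^{k-u}\|$ satisfies $\phi\le\mathcal R\phi$, where
$$(\mathcal R\phi)(u)=(1-\beta)\sum_{i=0}^{u-1}\sum_{l\ge0}\beta^{i+l}\big[(\alpha-\beta)\,\phi(u+l-i)+\epsilon\big].$$
On bounded functions of $u\ge1$, the operator $\mathcal R$ preserves order and contracts with constant $(\alpha-\beta)/(1-\beta)<1$. Thus $\phi$ is bounded above by its fixed point.

By the intermediate value theorem, some $z\in(\beta,1)$ satisfies
$$\beta(1-z)^2=(1-\beta)(1-\alpha)z .$$
Equivalently, $(1-\beta z)(z-\beta)=(1-\beta)(\alpha-\beta)z$. Let $\phi^\star(u)=D(1-z^u)$. Using $(\alpha-\beta)D+\epsilon=(1-\beta)D$ and summing the geometric series, we obtain
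$$(\mathcal R\phi^\star)(u)=D(1-\beta^u)-D\,\frac{(1-\beta)(\alpha-\beta)z}{(1-\beta z)(z-\beta)}\,(z^u-\beta^u)=\phi^\star(u).$$
Therefore
$$\phi(1)\le D(1-z)\le D\sqrt{(1-\alpha)/\beta}=\frac{\epsilon}{\sqrt{\beta(1-\alpha)}} .\qquad ∎$$
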